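# Maintenance Scheduling for Modular Systems: A Telescoping Proof of the 1/ln(2) Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract:** Levi, Magnanti, Muckstadt, Segev, and Zarybnisky studied the maintenance of $n$ cycle-limited components under a time-invariant, nondecreasing, submodular cost function. They proved that, over an infinite horizon, one of at most $n$ explicit shifted power-of-two policies costs at most $1/\ln(2)$ times the optimum. We give a short, self-contained proof of this theorem. A telescoping sum writes the vector of minimum maintenance frequencies as an exact positive combination of the frequency vectors of these policies, with total weight at least $\ln(2)$. No randomization, integration, case analysis, or derandomization is needed. For any given integer cycle limits greater than one, the reciprocal of the total weight is the exact worst-case ratio of the best such policy.

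**Keywords:** approximation algorithms; maintenance scheduling; submodular costs; power-of-two policies

## 1. INTRODUCTION

### 1.1. Maintenance in Modular Systems

Reaching one part of a modular system, such as an aircraft engine, often exposes several others. Joint maintenance therefore saves teardown costs, but it wastes the remaining life of any part that is serviced early. Levi et al. [3] model this tradeoff by assigning a cycle limit to each component and a submodular cost to each set of components maintained together.

Their main theorem [3, Theorem 6.4] concerns policies that round every cycle limit down to a common shift times a power of two. It states that the best of at most $n$ explicit shifts has a long run average cost within a factor $1/\ln(2)\approx 1.44$ of the optimum over all schedules. Their proof analyzes a continuum of random shifts and then returns to the finite list. We work with the finite list directly.

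### 1.2. Our Results

- **A short proof.** In Sections 4 and 5.2, we prove the theorem with the same assumptions, candidate policies, and constant. Section 4 condenses the cost accounting of [3]. The simplification is Lemma 5.1, a one-line identity that involves no costs and replaces both the randomized analysis and its derandomization. The proof relies on no cited result.
- **The exact ratio.** The identity yields a guarantee $1/\Lambda\le 1/\ln(2)$, where $\Lambda$ depends only on the cycle limits. In Section 5.3, we show that for any integer cycle limits greater than one, some additive cost function attains this ratio over an infinite horizon.

Appendix A adds a factor 2 guarantee for finite horizons. Nothing after Section 5.2 is needed for the main theorem.

## 2. THE MODULAR MAINTENANCE SCHEDULING PROBLEM

The components $\mathcal C=\{1,\dots,n\}$ have integer cycle limits $2\le f_1\le\cdots\le f_n$, as in [3]. Maintaining a set $S\subseteq\mathcal C$ in one period costs $K(S)$. The function $K$ is nondecreasing, satisfies $K(\emptyset)=0$, and is submodular:

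$$K(S\cup\{i\})-K(S)\ \ge\ K(S'\cup\{i\})-K(S')\qquad\text{whenever } S\subseteq S'\subseteq \mathcal C\setminus\{i\}.$$

A schedule chooses a set $S_t$ in each period $t=1,2,\dots$. It is *feasible* if each component $i$ is maintained at least once in any $f_i$ consecutive periods. Its long run average cost is $\limsup_{T\to\infty}\frac1T\sum_{t\le T}K(S_t)$, and OPT is the infimum of this cost over all feasible schedules.

DEFINITION 2.1 (Shifted power-of-two policy): For a shift $\delta>0$, let $f_i^\delta$ be the largest member of the progression $\{\delta\cdot2^k:k\in\mathbb Z\}$ that does not exceed $f_i$. Equivalently, $f_i^\delta$ is its unique member in $(f_i/2,f_i]$. Policy $\delta$ maintains component $i$ in period $t$ exactly when $(t-1,t]$ contains a multiple of $f_i^\delta$. We denote its long run average cost by $c(\delta)$.

This is the policy of [3], including its conversion to discrete time. The shifts $\delta$ and $2\delta$ define the same policy. Write $f_i=\beta_i\cdot2^{\kappa_i}$ with $\beta_i\in[1,2)$ and $\kappa_i$ an integer. The *candidate shifts* form the set $B=\{\beta_1,\dots,\beta_n\}$, in which repeated values count once.

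## 3. LITERATURE REVIEW

### 3.1. Maintenance and Inventory Models

The classical guarantees for power-of-two policies are due to Maxwell and Muckstadt [5] and Roundy [6]. Roundy [7] obtained the factor $1/\ln(2)$ for capacitated lot sizing by deterministic rounding, and Teo and Bertsimas [8] developed a randomized approach. Levi et al. [3] prove the maintenance theorem with a random shift, and sketch a second derivation based on [8]. The residual costs and the bounds in Section 4 are theirs. The underlying inequality (1) is the greedy inequality of Edmonds [1].

### 3.2. Relation to Real-Time Scheduling

Han, Lin, and Hou [2] round distance constraints using the same candidate shifts, and obtain the density threshold $n(2^{1/n}-1)$ known from Liu and Layland [4]. For additive weights, the numerical bound behind the maintenance theorem thus predates [3], as does its refinement for fixed $n$. The analysis in [4] also contains a sum of consecutive ratios of the same form as our $\Lambda$, and an extremal instance built from differences of consecutive periods, which we adapt in Section 5.3.

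We claim no priority for these ingredients. Our contribution is the direct derivation, one component at a time, in Lemma 5.1, and its application to the maintenance problem.

## 4. PRELIMINARIES

Following [3], define the residual cost of component $i$ as $K^i=K(\{1,\dots,i\})-K(\{1,\dots,i-1\})\ge0$.

LEMMA 4.1: Every policy $\delta$ is feasible, and

$$\mathrm{OPT}\ \ge\ \sum_{i\in\mathcal C}\frac{K^i}{f_i},\qquad\qquad c(\delta)=\sum_{i\in\mathcal C}\frac{K^i}{f_i^\delta}.$$

PROOF: Build a set $S$ by inserting its elements in increasing order. By submodularity, inserting $i$ raises the cost by at least $K^i$. Hence

$$K(S)\ \ge\ \sum_{i\in S}K^i,\quad\text{with equality if $S$ is a prefix } \{1,\dots,j\},\ 0\le j\le n. \tag{1}$$

A feasible schedule maintains $i$ at least $\lfloor T/f_i\rfloor$ times in the first $T$ periods. Summing (1) over these periods, dividing by $T$, and letting $T\to\infty$ gives the bound on OPT.

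Policy $\delta$ is feasible because every half-open interval of length $f_i\ge f_i^\delta$ contains a multiple of $f_i^\delta$. The numbers $f_1^\delta\le\cdots\le f_n^\delta$ differ by factors that are powers of two, so each is an integer multiple of the preceding ones. The policy therefore always maintains a prefix, and (1) holds with equality. Since $f_i^\delta>1$, it maintains $i$ exactly $\lfloor T/f_i^\delta\rfloor$ times in the first $T$ periods, which gives the formula for $c(\delta)$. □

## 5. THE SHIFTED POWER-OF-TWO ALGORITHM

The algorithm evaluates $c(\delta)$ for each $\delta\in B$ and returns a minimizer $\delta^*$.

### 5.1. Some Intuition

The two sums in Lemma 4.1 apply the same linear function to the vectors $(1/f_i)_i$ and $(1/f_i^\delta)_i$. It is therefore natural to express the first vector through the others. For cycle limits $(4,5,6)$, the candidate policies have cycles $(4,4,4)$, $(\frac52,5,5)$, and $(3,3,6)$, and

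$$\left(\tfrac14,\tfrac15,\tfrac16\right)=\tfrac13\left(\tfrac14,\tfrac14,\tfrac14\right)+\tfrac14\left(\tfrac25,\tfrac15,\tfrac15\right)+\tfrac15\left(\tfrac13,\tfrac13,\tfrac16\right).$$

The weights are the relative gaps in the sequence $3,4,5,6$. We now show that relative gaps always work.

### 5.2. Analysis

Let $G=\{f_j\cdot 2^k: j\in\mathcal C,\ k\in\mathbb Z\}$ be the grid obtained by repeatedly doubling and halving the cycle limits. For $g\in G$, let $g^-$ be the preceding grid point, and define

$$\lambda(g)=\frac{g}{g^-}-1>0,\qquad\qquad \Lambda=\sum_{\delta\in B}\lambda(\delta).$$

Doubling maps $G$ onto itself, so $\lambda(2g)=\lambda(g)$.

LEMMA 5.1: For every component $i$, we have $\sum_{\delta\in B}\lambda(\delta)/f_i^\delta=1/f_i$. Moreover, $\Lambda\ge\ln(2)$.

PROOF: The grid is the disjoint union of the progressions $\{\delta\cdot2^k:k\in\mathbb Z\}$ over $\delta\in B$. Hence $\delta\mapsto f_i^\delta$ is a bijection from $B$ onto $G_i=G\cap(f_i/2,f_i]$, and $\lambda(f_i^\delta)=\lambda(\delta)$. Both $f_i/2$ and $f_i$ are grid points, so the following sum telescopes:

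$$\sum_{\delta\in B}\frac{\lambda(\delta)}{f_i^\delta}=\sum_{g\in G_i}\frac{\lambda(g)}{g}=\sum_{g\in G_i}\left(\frac1{g^-}-\frac1g\right)=\frac2{f_i}-\frac1{f_i}=\frac1{f_i}.$$

Likewise, since $x-1\ge\ln x$, we have $\Lambda=\sum_{g\in G_i}\lambda(g)\ge\sum_{g\in G_i}(\ln g-\ln g^-)=\ln(2)$. □

THEOREM 5.2 (Levi et al. [3]): For every infinite horizon instance of the problem in Section 2, the cheapest policy $\delta^*\in\{\beta_1,\dots,\beta_n\}$ is feasible and satisfies $c(\delta^*)\le\mathrm{OPT}/\ln(2)$.

PROOF: By Lemmas 4.1 and 5.1, the policy is feasible and

$$\mathrm{OPT}\ \ge\ \sum_{i\in\mathcal C}\frac{K^i}{f_i}\ =\ \sum_{\delta\in B}\lambda(\delta)\,c(\delta)\ \ge\ \Lambda\cdot c(\delta^*)\ \ge\ \ln(2)\cdot c(\delta^*). \tag{2}$$

□

### 5.3. Matching Worst-Case Performance

Inequality (2) gives the sharper guarantee $1/\Lambda$. Another telescoping sum shows that this guarantee is exact.

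LEMMA 5.3: For any integer cycle limits $2\le f_1\le\cdots\le f_n$, there is a nonnegative additive cost function with $\mathrm{OPT}=\Lambda$ and $c(\delta)=1$ for every $\delta\in B$.

PROOF: Let $g^+$ denote the grid point following $g$. For each value in $B$, select one component $i$ whose $\beta_i$ equals that value, and set $a_i=f_i^+-f_i$. Set $a_i=0$ for the other components. Let $K(S)=\sum_{i\in S}a_i$, so that $K^i=a_i$.

Fix $\delta\in B$. For a selected component $i$, multiplication by $\delta/f_i^\delta$, a power of two, sends $f_i$ to a point $g\in G\cap[\delta,2\delta)$ and sends $f_i^+$ to $g^+$. Each such point arises from exactly one selected component. Therefore,

$$c(\delta)=\sum_{g\in G\cap[\delta,2\delta)}\frac{g^+-g}{\delta}=1,\qquad\quad \sum_{i\in\mathcal C}\frac{a_i}{f_i}=\sum_{g\in G\cap[\delta,2\delta)}\frac{g^+-g}{g}=\sum_{h\in G\cap(\delta,2\delta]}\lambda(h)=\Lambda.$$

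The second quantity is the lower bound of Lemma 4.1. It is also the cost of maintaining each component $i$ every $f_i$ periods, so it equals OPT. □

For the cycle limits $N,N+1,\dots,2N-1$, we get $\Lambda=\sum_{k=N}^{2N-1}1/k$, which tends to $\ln(2)$. This recovers the tightness of the constant, shown in [3, Lemma 6.5] with cycle limits of this form.

### 5.4. Additional Remarks

*5.4.1. Other Shifts*

The proof of Theorem 5.2 never considers shifts outside $B$. As observed in [3], they cannot do better. Suppose that $\delta\notin G$, and let $\delta'$ be the first grid point above $\delta$. Then $f_i^\delta\delta'/\delta$ is the first grid point above $f_i^\delta$. It is at most $f_i$, because $f_i^\delta<f_i$ and $f_i\in G$, so it equals $f_i^{\delta'}$. Hence $c(\delta')\le c(\delta)$, and $\delta'$ defines the same policy as a member of $B$.

*5.4.2. Few Candidate Shifts*

Let $m=|B|$. The $m$ numbers $1+\lambda(\delta)$ have product 2, so the arithmetic–geometric mean inequality gives $\Lambda\ge m(2^{1/m}-1)$. The guarantee is thus 1 for $m=1$, below 1.21 for $m=2$, and below 1.29 for $m=3$.

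*5.4.3. Model Variants*

The lower bound uses only (1) and the number of maintenance actions up to time $T$. Theorem 5.2 therefore also holds against continuous-time schedules. If cycle limits equal to 1 are admitted, two multiples of $f_i^\delta$ may fall in one period. The formula for $c(\delta)$ then becomes an upper bound, and the theorem is unaffected.

## 6. CONCLUDING REMARKS

After the cost accounting, the proof in [3] takes four steps. It chooses a distribution for the shift, splits the rounding of each component into two cases, integrates over both, and uses a perturbation argument to move the shift into $B$. Lemma 5.1 replaces all four.

The deterministic analyses for related models [2, 7], as we recall them, sort the normalized periods, divide the items into those before and after each candidate, and then combine the resulting aggregate expressions. That bookkeeping is also unnecessary here. Each component is treated alone and without costs, because its rounded cycles under the candidate policies are exactly the consecutive grid points in $(f_i/2,f_i]$.

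## APPENDIX A: FINITE HORIZONS

Levi et al. also state a factor 2 guarantee for a different algorithm, cycle rounding, on dependency trees over a finite horizon [3, Theorem 5.1]. We do not reprove that statement. Instead, we obtain the same factor for all the cost functions of Section 2 from a single shift. Feasibility and cost now refer only to periods $1,\dots,T$.

LEMMA A1: For every integer $T\ge f_n$, policy $\delta=T+1$ is feasible and has total cost at most twice the optimum over periods $1,\dots,T$.

PROOF: Feasibility follows from Lemma 4.1. The number $N_i=(T+1)/f_i^\delta$ is a power of two greater than 1, and the policy maintains $i$ fewer than $N_i$ times. Since $f_i/2<f_i^\delta$, the integer $(N_i/2)f_i$ is less than $T+1$. Hence $N_i\le2\lfloor T/f_i\rfloor$. By (1), the policy costs at most $2\sum_iK^i\lfloor T/f_i\rfloor$, while every feasible schedule costs at least $\sum_iK^i\lfloor T/f_i\rfloor$. □

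Cycle rounding, as literally described in [3], can exceed the factor 2, because deleting redundant final actions can destroy nestedness. Take $T=13$ and cycle limits $(4,7,12)$. Let the only cost be one unit for opening a module shared by components 2 and 3. The rounded cycles are $(4,4,12)$, and the final step deletes component 2 from period 12 but keeps component 3 there. The module is opened in periods 4, 8, and 12, although a single opening in period 7 suffices.

## REFERENCES

[1] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in: R. Guy et al. (Editors), Combinatorial structures and their applications, Gordon and Breach, New York, 1970, pp. 69–87.

[2] C.-C. Han, K.-J. Lin, and C.-J. Hou, Distance-constrained scheduling and its applications to real-time systems, IEEE Trans Comput 45 (1996), 814–826.

[3] R. Levi, T. Magnanti, J. Muckstadt, D. Segev, and E. Zarybnisky, Maintenance scheduling for modular systems: Modeling and algorithms, Nav Res Logist 61 (2014), 472–488.

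[4] C.L. Liu and J.W. Layland, Scheduling algorithms for multiprogramming in a hard-real-time environment, J ACM 20 (1973), 46–61.

[5] W. Maxwell and J. Muckstadt, Establishing consistent and realistic reorder intervals in production-distribution systems, Oper Res 33 (1985), 1316–1341.

[6] R. Roundy, 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems, Manage Sci 31 (1985), 1416–1430.

[7] R. Roundy, Rounding off to powers of two in continuous relaxations of capacitated lot sizing problems, Manage Sci 35 (1989), 1433–1442.

[8] C.-P. Teo and D. Bertsimas, Multistage lot sizing problems via randomized rounding, Oper Res 49 (2001), 599–608.
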